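# Many Independent Learners in Linear Quadratic Deep Structured Teams: Global Convergence without Parameter Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic deep structured teams in which every agent runs its own policy gradient algorithm, with its own gains, initial policy and step size. The cost then no longer decomposes into a few regulator problems, and learning becomes a structured feedback problem. We prove that, in a sufficiently large population, the agents nevertheless keep the system stable and converge to the exact team optimum, at a linear rate independent of their number. The coupling may be arbitrarily strong, and the initial policies need not be close to each other or to the optimum. Each agent feeds back a finite window of deep states, and the coupling through the deep actions must be visible in the deep states. Without visibility the result is false: we construct one team that has exponentially many strict suboptimal local minima at arbitrarily large population sizes. We also exclude spurious stationary points for a class of memoryless strategies, and give model-free and risk-sensitive versions of the convergence theorem.

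## I. Introduction

Fleets of vehicles, electrical loads and sensors are increasingly tuned from data. Their members are commissioned at different times, start from different controllers and adapt at different speeds. Since they are physically coupled, changes that are harmless for each member can together destabilize the network.

Deep structured teams [2], which extend mean-field teams [3], are a natural model for such networks. Agents interact through a few weighted averages, called deep states and deep actions. Fathi, Arabneydi and Aghdam [1] established global convergence of policy gradient methods in this model when all agents of a sub-population share their parameters. Parameter sharing also underlies the mean-field results in [4]–[6]. It reduces the team to a few regulators, each of which is gradient dominated [7]. In their discussion of implementation, the authors of [1] suggest, without proof, that a very large population can also learn as *many independent learners*.

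Without sharing, that reduction is lost. Structured feedback problems can have exponentially many local minima [8], and the available guarantees mostly concern stationary points [9], [10] or local convergence [11]. Global results are known on finite horizons under quadratic invariance [12]. The closest result on independent learners is due to Plank and Zhang [13], who prove global linear convergence in finite-horizon potential games. Their players are coupled only through costs and feed back only their own states, so collective instability does not arise.

In this paper, we prove the suggestion of [1] for strategies with finite memory, under a visibility condition, and show that it fails without this condition. The main idea is that an agent who remembers the deep states can undo the collective effect of a change in its local gain. This yields an inequality between the two partial gradients, from which a Gronwall argument gives a stability margin uniform in the population size. The optimal strategy does not use the memory; only the learning process does. Memory has been used for a different purpose, simultaneous stabilization, in [14].

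Section II states the problems, and Sections III and IV solve them. Section V contains the counterexample, Section VI treats implementation, and Section VII concludes.

## II. Problem Formulation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The average over the unit circle is $\oint$. For a matrix function $V(z)$, let $\|V\|_2^2=\oint\|V\|_F^2$ and $\|V\|_\infty=\max_{|z|=1}\|V(z)\|$. For $V(z)=\sum_{\tau\ge0}V_\tau z^{-\tau}$, let

$$\|V\|_*^2=\sum_{\tau\ge 0}(1+\tau)^4\|V_\tau\|_F^2 .$$

### A. Model

We use the model of [1]. There are $n$ agents in $S$ sub-populations. Sub-population $s$ has $n(s)$ agents and $f(s)$ features, with influence factors satisfying $\frac1{n(s)}\sum_i\alpha^{i,j}(s)\alpha^{i,j'}(s)=\mathbb 1(j=j')$. The deep state $\bar{\mathbf x}_t$ stacks the averages $\frac1{n(s)}\sum_i\alpha^{i,j}(s)x^i_t$ over all $j$ and $s$. The deep action $\bar{\mathbf u}_t$ is defined likewise. Agent $i$ of sub-population $s$ obeys

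$$x^i_{t+1}=A(s)x^i_t+B(s)u^i_t+\sum_{j=1}^{f(s)}\alpha^{i,j}(s)\big(\bar A^j(s)\bar{\mathbf x}_t+\bar B^j(s)\bar{\mathbf u}_t\big)+w^i_t .$$

The initial states and noises are independent Gaussian vectors whose laws depend only on $s$. The noises have mean zero and covariance $\Sigma_w(s)>0$. With weights $\mu(s)>0$, the per-step team cost is

$$\bar c_t=\sum_{s}\frac{\mu(s)}{n(s)}\sum_{i}\Big(x_t^{i\top}Q(s)x^i_t+u_t^{i\top}R(s)u^i_t+\bar{\mathbf x}_t^\top\bar Q(s)\bar{\mathbf x}_t+\bar{\mathbf u}_t^\top\bar R(s)\bar{\mathbf u}_t\Big).$$

We minimize $J=n\limsup_{T\to\infty}\frac1T\mathbb E\sum_{t=1}^T\bar c_t$. The factor $n$ makes each agent's contribution of order one.

The gauge transformation of [2] subtracts from the states and actions their projections on the features. The residuals are governed by $(A(s),B(s),Q(s),R(s))$. The deep variables form a separate regulator, whose matrices we denote by $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf Q},\bar{\mathbf R})$. In particular, $\bar{\mathbf B}$ is a block diagonal matrix made of the $B(s)$, plus the matrix $B_c$ that stacks all the $\bar B^j(s)$. These matrices do not depend on $n$.

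**Assumption 1.** $Q(s),\bar{\mathbf Q}\ge0$ and $R(s),\bar{\mathbf R}>0$. Each of these $S+1$ regulators is stabilizable and detectable.

**Assumption 2 (visibility).** $\ker\bar{\mathbf B}\subseteq\ker B_c$. Equivalently, $B_c=N\bar{\mathbf B}$ for some matrix $N$.

Assumption 2 holds if the dynamics are coupled only through the states. It also holds if $\bar{\mathbf B}$ has full column rank, which is generic when no agent has more inputs than states.

Fix an arbitrary number $M\ge1$.

**Assumption 3.** $n(s)\ge n/M$ and $|\alpha^{i,j}(s)|\le M$ for all $i,j,s$.

### B. Problem statement

Under deep-state sharing, each agent observes its own state and the history of deep states. Put $y_t=\sqrt n\,\bar{\mathbf x}_t$, with $y_t=0$ for $t\le0$. Agent $i$ uses

$$u^i_t=\theta^ix^i_t+\sum_{\tau=0}^h\bar\theta^i_\tau\,y_{t-\tau},$$

with private parameters $\boldsymbol\theta^i=(\theta^i,\bar\theta^i)$. Gradients are taken with respect to the Euclidean norm

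$$|\boldsymbol\theta|^2=\sum_i\big(\|\theta^i\|_F^2+\|\bar\theta^i\|_*^2\big).$$

Thus the partial derivative for lag $\tau$ is multiplied by $(1+\tau)^{-4}$. The agents update simultaneously:

$$\boldsymbol\theta^i_{k+1}=\boldsymbol\theta^i_k-\eta_i\big(\nabla_iJ(\boldsymbol\theta_k)+\xi^i_k\big),\qquad \eta\le\eta_i\le M\eta,\qquad |\xi_k|\le\varepsilon. \tag{1}$$

The errors $\xi_k$ are arbitrary, and $\varepsilon=0$ is the model-based case. There is no projection, averaging or exchange of parameters.

**Assumption 4.** The initial strategy has the following properties.

- (I) For every agent, $\|\theta^i\|\le M$, $\rho(A(s)+B(s)\theta^i)\le1-1/M$ and $\sqrt n\,\|\bar\theta^i\|_*\le M$.
- (II) The closed loop is stable, and $\mathbb E\|y_t\|^2\le M$ in steady state.

Here $\sqrt n\,\bar\theta^i$ is the gain on $\bar{\mathbf x}$. Every fixed stabilizing shared policy of [1] satisfies Assumption 4 for some $M$ independent of $n$. The assumption also allows all $n$ initial policies to differ.

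By [2], the optimal cost $J^*$, even among centralized strategies, is attained by a memoryless strategy $\boldsymbol\theta^*$. Its local gains are the Riccati gains $\theta^*(s)$, and its gains on $\bar{\mathbf x}_t$ are bounded uniformly in $n$.

**Problem 1.** Determine whether (1) preserves stability and attains $J^*$, at a rate independent of $n$.

**Problem 2.** For memoryless strategies ($h=0$), determine whether $J$ has stationary points other than $\boldsymbol\theta^*$.

## III. Main Results for Problem 1

Assumptions 1–3 hold in this section. The letter $c$ denotes large constants that depend only on the model and $M$, and may change from line to line. **They do not depend on $n$ or $h$.** "Bounded" refers to such constants.

### A. Separating local and collective costs

Stack the states into $X_t$. Let $U_t$ be the stacked actions minus those that $\boldsymbol\theta^*$ prescribes at $X_t$. Write $\boldsymbol\theta-\boldsymbol\theta^*=(K,L)$, so that

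$$U=KX+L(z)y,\qquad K=\operatorname{diag}(K_i),$$

where $L$ has block rows $L_i$.

Let $y=CX$, and let $D$ be the corresponding map for actions. Then $I\le CC^\top\le MI$. Put $C^\dagger=C^\top(CC^\top)^{-1}$. The matrices $C,C^\dagger,D$ have bounded norm and rank, and the block belonging to any one agent has norm at most $c/\sqrt n$.

The gauge transformation and completion of squares give

$$X_{t+1}=\mathbf AX_t+\mathbf BU_t+w_t,\qquad J-J^*=\mathbb E\,[U_t^\top\mathbf HU_t]$$

in steady state, where

$$\mathbf A=A_0+C^\dagger A_cC,\qquad \mathbf B=B_0+C^\dagger B_cD,\qquad \mathbf H=H_0+D^\top H_cD,$$

$$C\mathbf A=\hat AC,\qquad C\mathbf B=\bar{\mathbf B}D .$$

Here $A_c,H_c$ are bounded and $\hat A$ is the optimal deep closed-loop matrix. The block diagonal matrices $A_0,B_0,H_0$ have blocks

$$A(s)+B(s)\theta^*(s),\qquad B(s),\qquad \tfrac{n\mu(s)}{n(s)}\big(R(s)+B(s)^\top P(s)B(s)\big),$$

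where $P(s)$ is the local Riccati solution. The noise covariance $W$ is also block diagonal. The matrices $\mathbf H,H_0,W$ lie between $I/c$ and $cI$. The powers of $A_0$ and $\mathbf A$ decay geometrically, uniformly in $n$.

Define the coupled and uncoupled responses

$$\begin{aligned}
G&=\big(z-\mathbf A-\mathbf B(K+LC)\big)^{-1},&\Phi&=(K+LC)G,&\Lambda&=I+\Phi\mathbf B,\\
G_0&=(z-A_0-B_0K)^{-1},&\Phi_0&=KG_0,&\Lambda_0&=I+\Phi_0B_0 .
\end{aligned}$$

Put $\langle V,V'\rangle=\oint\operatorname{tr}(V^*\mathbf HV'W)$, and define $\langle\cdot,\cdot\rangle_0$ with $H_0$ in place of $\mathbf H$. Then $J-J^*=\langle\Phi,\Phi\rangle$. Also $\langle\Phi_0,\Phi_0\rangle_0=\sum_ij_i(K_i)$, where $j_i$ is the excess cost of agent $i$ in isolation. We define the *collective cost* $F$ by

$$J-J^*=\sum_ij_i(K_i)+F(K,L).$$

The derivative of $\Phi$ in a direction $(Z,V)$ is $\Lambda(Z+VC)G$. Consequently,

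$$\begin{aligned}
\partial_KF[Z]&=2\langle\Phi,\Lambda ZG\rangle-2\langle\Phi_0,\Lambda_0ZG_0\rangle_0,\\
\partial_LF[V]&=2\langle\Phi,\Lambda VCG\rangle .
\end{aligned}\tag{2}$$

We need the gradient domination property of [7] in the following form.

**Lemma 1.** Consider a stable linear system with input matrix $\mathsf B$, stabilizing state feedback $u=\theta x$, stationary covariance $\Sigma_\theta>0$ and cost $j(\theta)=\mathbb E[u^\top Hu]$, where $H>0$. Then

$$j(\theta)\le\tfrac14\|\Sigma_0\|\,\|H^{-1}\|\,\|\Sigma_\theta^{-1}\|^2\,\|\nabla j(\theta)\|_F^2 .$$

*Proof.* Write $\nabla j=2E\Sigma_\theta$, and let $P_\theta\ge0$ be the value matrix. The cost difference formula [7] is

$$j(\theta+Z)-j(\theta)=\operatorname{tr}\Sigma_{\theta+Z}\big(2Z^\top E+Z^\top(H+\mathsf B^\top P_\theta\mathsf B)Z\big).$$

The right side is at least $-\operatorname{tr}(\Sigma_{\theta+Z}E^\top H^{-1}E)$. Take $Z=-\theta$. ∎

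Up to factors in $[1/c,c]$, there are only $S$ different functions $j_i$. Their sublevel sets are compact, because $\|K_i\|_F^2\le cj_i$, and because $G_0=(z-A_0)^{-1}(I+B_0\Phi_0)$ bounds the local covariance by $c(1+j_i)$. Choose $a$ such that Assumption 4(I) implies $j_i\le a-1$, and set

$$\mathcal K=\{K:\ K_i\text{ is locally stabilizing and }j_i(K_i)\le a\text{ for all }i\}.$$

On $\mathcal K$, the matrix $K$ is bounded, the coefficients of $G_0$ decay at a uniform geometric rate, and

$$\|K_i\|_F^2+\|\nabla j_i\|_F^2\le cj_i,\qquad j_i\le c\|\nabla j_i\|_F^2 . \tag{3}$$

For a stabilizing pair $(K,L)$ with $K\in\mathcal K$, define

$$\Psi=\Phi-\Phi_0,\qquad\psi=1+\|\Psi\|_2,\qquad\ell=1+\|L\|_*,\qquad g=\|\nabla_LF\|_* .$$

**Lemma 2.** There is a bounded constant $c_0$ such that:

- (a) $F+c_0\ge1$ and $\psi^2/c\le F+c_0\le c\psi^2$;
- (b) $\|G\|_\infty\le c\ell\psi^2$;
- (c) the coefficient of $z^{-\tau}$ in $L$ has Frobenius norm at most $(c\psi)^{\tau+1}$.

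*Proof.* (a) The matrix

$$\Delta:=G_0^{-1}-G^{-1}=B_0LC+C^\dagger\big(A_cC+B_cD(K+LC)\big) \tag{4}$$

has bounded rank. Hence so do $G-G_0=G\Delta G_0=G_0\Delta G$ and $\Psi=K(G-G_0)+LCG$. Now

$$F=\langle\Psi,\Psi\rangle+2\langle\Phi_0,\Psi\rangle+\big(\langle\Phi_0,\Phi_0\rangle-\langle\Phi_0,\Phi_0\rangle_0\big).$$

The first term is comparable to $\|\Psi\|_2^2$. Since $|\operatorname{tr}Y|\le\operatorname{rank}(Y)\|Y\|$, the other two are at most $c\psi$ and $c$ in absolute value. This proves (a).

(b) The identity $G=(z-\mathbf A)^{-1}(I+\mathbf B\Phi)$ gives $\oint\|G\|^2\le c\psi^2$. On the unit circle, the norm and the Lipschitz constant of $G^{-1}$ are at most $c\ell$. Its smallest singular value is therefore at most $2/\|G\|_\infty$ on an arc of length $1/(c\ell\|G\|_\infty)$. Integrating over this arc gives $\oint\|G\|^2\ge\|G\|_\infty/(c\ell)$.

(c) We have

$$(z-A_0)(G-G_0)=B_0\Psi+C^\dagger(A_cCG+B_cD\Phi).$$

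Thus $\|G-G_0\|_2\le c\psi$, and so $\|LCG\|_2\le c\psi$. The series $zCGC^\dagger$ has constant term $I$, and its other coefficients have norm at most $c\psi$. Comparing coefficients in $L\cdot zCGC^\dagger$ bounds each coefficient of $L$ by $c\psi$ times one plus the sum of the norms of its predecessors. Induction completes the proof. ∎

### B. The compensation inequality

The next lemma is the key step. It compares a change of the local gains with a change of the memory gains that has the same collective effect.

**Lemma 3.** For every block diagonal $Z$,

$$|\partial_KF[Z]|\le c\|Z\|\Big(\psi^2+\ell g+\frac{\ell^6\psi^6}{(1+h)^2}\Big). \tag{5}$$

Moreover, $F\le c$ for every strategy satisfying Assumption 4.

*Proof.* The deep dynamics give $(z-\hat A)CG=C+\bar{\mathbf B}D\Phi$. By visibility,

$$B_cD\Phi=N\big((z-\hat A)CG-C\big).$$

Substituting this into $G=G_0(I+\Delta G)$ yields

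$$G=G_0(I-C^\dagger NC)+\Xi\,CG,\qquad \Xi:=G_0\Big(B_0L+C^\dagger\big(A_c+N(z-\hat A)\big)\Big). \tag{6}$$

The filter $\Xi$ is causal because $G_0$ is strictly causal. The weights $(1+\tau)^2$ are submultiplicative and $G_0$ decays geometrically, so $\|Z\Xi\|_*\le c\|Z\|\ell$.

By (2) and (6),

$$\tfrac12\partial_KF[Z]=\Big[\langle\Phi,\Lambda ZG_0(I-C^\dagger NC)\rangle-\langle\Phi_0,\Lambda_0ZG_0\rangle_0\Big]+\langle\Phi,\Lambda Z\Xi CG\rangle .$$

Expand the bracket in the four matrices

$$\Psi,\qquad \Lambda-\Lambda_0=\Psi\mathbf B+\Phi_0C^\dagger B_cD,\qquad \mathbf H-H_0,\qquad C^\dagger NC .$$

Every surviving term contains one of them, and hence has bounded rank. No term contains more than two factors $\Psi$. The bracket is therefore at most $c\|Z\|\psi^2$ in absolute value.

Write $Z\Xi=V+V'$, where $V$ contains the lags $0,\dots,h$. Then $V$ is an admissible direction for $L$. By (2), its contribution is at most $g\|V\|_*\le c\|Z\|\ell g$.

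The remainder has bounded rank and satisfies $\|V'\|_2\le c\|Z\|\ell/(1+h)^2$. By Lemma 2(b), its contribution is at most

$$c\|\Phi\|_\infty\|\Lambda\|_\infty\|G\|_\infty\|V'\|_2\le c\ell^5\psi^6\|V'\|_2 .$$

This proves (5).

Under Assumption 4, $\ell\le c$ and $\|CG\|_2\le c$. Then (6) gives $\psi\le c$, and Lemma 2(a) gives $F\le c$. ∎

### C. Estimates at bounded collective cost

For $b\ge1$, let $\mathcal D_b$ be the set of stabilizing pairs with $K\in\mathcal K$ and $F\le b$. The letter $\kappa$ denotes large constants that may also depend on $h$ and $b$, but not on $n$.

**Lemma 4.** At every point of $\mathcal D_b$, the following hold.

- (a) Perturbations with $\|Z\|+\|V\|_*\le1/\kappa$ preserve stability and the bound $\|G\|_\infty\le\kappa$. On this neighbourhood, the first two derivatives of $F$ are at most $\kappa$ with respect to the norm $\|Z\|+\|V\|_*$, and $\|\nabla^2J\|\le\kappa$.
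- (b) $\|\nabla_{K_i}F\|_F\le\kappa(\|L_i\|_*+n^{-1/2})$.
- (c) $\|\nabla_{L_i}F-\mathcal H_iL_i\|_*\le\kappa n^{-1/2}$ for a self-adjoint operator $\mathcal H_i$ with spectrum in $[1/\kappa,\kappa]$.
- (d) $F\le\kappa(g^2+\|K\|)$ and $\|L\|_*^2\le\kappa(\max\{F,0\}+\|K\|)$.

*Proof.* (a) Lemma 2 gives $\ell,\|G\|_\infty\le\kappa$. By the maximum principle and a Neumann series, $G$ and $G_0$ remain of norm at most $\kappa$ on $|z|\ge1$ under the stated perturbations, even complex ones. The formula

$$F=\oint\operatorname{tr}\Big[\big(\Phi(1/z)^\top\mathbf H\Phi(z)-\Phi_0(1/z)^\top H_0\Phi_0(z)\big)W\Big]$$

is holomorphic in the perturbation. The matrix under the trace has bounded rank and norm at most $\kappa$. Cauchy's estimates bound the derivatives of $F$ on half of the neighbourhood. Adding the block diagonal Hessian of $\sum_ij_i$ bounds $\nabla^2J$.

(b) By (4), block column $i$ of $\Delta$ has norm at most $\kappa n^{-1/2}$. The same then holds for block column $i$ of $CG$, of $\Psi$ and of $\mathbf H\Lambda-H_0\Lambda_0$. Block row $i$ of $G-G_0=G_0\Delta G$ has norm at most $\kappa(\|L_i\|_*+n^{-1/2})$.

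Take $Z$ supported on agent $i$ in (2). Replace $\mathbf H\Lambda Z$ by $H_0\Lambda_0Z$, and then $ZG$ by $ZG_0$. Only the $(i,i)$ block of $\Phi$ now enters the trace, and we replace it by that of $\Phi_0$. The result cancels the second term of $\partial_KF[Z]$. The three errors give (b).

(c) Take $V$ supported on agent $i$, and again replace $\mathbf H\Lambda V$ by $H_0\Lambda_0V$. Only block row $i$ of

$$\Phi=\Phi_0+\Lambda_0LCG+\Phi_0C^\dagger(A_cCG+B_cD\Phi)$$

now enters. That row of the third term has norm at most $\kappa n^{-1/2}$. The first term is block diagonal, so it meets only block column $i$ of $CG$. Hence

$$\big|\partial_LF[V]-2\langle\Lambda_0L_iCG,\Lambda_0VCG\rangle_0\big|\le\kappa n^{-1/2}\|V\|_*,$$

where $L_i$ is padded with zeros. This symmetric bilinear form defines $\mathcal H_i$. It is coercive because $\Lambda_0^{-1}=I-K(z-A_0)^{-1}B_0$ is bounded and $CG$ has the right inverse $G^{-1}C^\dagger$, of norm at most $\kappa$. Here we use that $\|\cdot\|_2$ and $\|\cdot\|_*$ are equivalent for fixed $h$.

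(d) Both claims are immediate if $\|K\|\ge1/\kappa$. Otherwise, by (a), replacing $K$ by $0$ preserves stability and changes $F$ and $g$ by at most $\kappa\|K\|$.

At $K=0$, the function $F$ is the cost of a state feedback for the stable system with state $(y_t,\dots,y_{t-h})$ and input $U_t$. The right inverse of $CG$ shows that this state has covariance at least $I/\kappa$. Thus $\|L\|_*^2\le\kappa F(0,L)$, and Lemma 1 gives $F(0,L)\le\kappa g(0,L)^2$. ∎

**Lemma 5.** There is a convex set $\mathcal B=\{\|K\|+\|L\|_*\le1/c\}$ of stabilizing strategies on which $\nabla^2J\ge I/\kappa$ for all $n\ge c$.

*Proof.* Put $Y=Z+VC$. The second derivative of $J$ in the direction $(Z,V)$ is

$$2\langle\Lambda YG,\Lambda YG\rangle+4\langle\Phi,\Lambda YG\mathbf BYG\rangle .$$

If the radius of $\mathcal B$ is small, then $G$ is stable, $G^{\pm1}$ and $\Lambda^{\pm1}$ are bounded, and $\|\Phi\|_\infty$ is small. The expression is then at least $\|Y\|_2^2/c$. Finally, $\|ZC^\top\|_F\le cn^{-1/2}\|Z\|_F$, so $\|Y\|_2^2\ge\frac12(\|Z\|_F^2+\|V\|_2^2)$ for $n\ge c$. ∎

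### D. Global convergence

**Theorem 1 (many independent learners).** Let Assumptions 1–4 hold. There is an $h_0$, depending only on the model and $M$, with the following property. For every $h\ge h_0$ there is a $\kappa$, depending only on the model, $M$ and $h$, such that if $n\ge\kappa$, $0<\eta\le1/\kappa$ and $\varepsilon\le1/\kappa$, then all iterates of (1) are stabilizing and

$$J(\boldsymbol\theta_k)-J^*\le\kappa e^{-\eta k/\kappa}\big(J(\boldsymbol\theta_0)-J^*\big)+\kappa\varepsilon^2 .$$

In particular, with exact gradients the agents converge linearly to the exact optimum of the $n$-agent team.

*Proof.* Put $t_k=\eta k$ and $\delta=n^{-1/2}+\varepsilon$. We choose a level $b$, then $h$, then a time $\bar t$, and finally upper bounds on $\eta$ and $\delta$.

We show by induction that all iterates lie in $\mathcal D_b$. By Lemma 3, this holds initially for $b\ge c$. Suppose it holds up to iteration $k$. The next step has size at most $\kappa\eta$ in the norm of Lemma 4(a), so that lemma applies along it when $\eta$ is small.

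*Step 1: the local gains converge.* Lemma 4(c) gives

$$\|L_{i,k+1}\|_*\le(1-\eta_i/\kappa)\|L_{i,k}\|_*+\eta_i\kappa\delta .$$

Since $\|L_{i,0}\|_*\le c\delta$, we get $\|L_{i,k}\|_*\le\kappa\delta$ throughout. By Lemma 4(b), each $K_i$ therefore follows gradient descent on $j_i$ with error at most $\kappa\delta$. Smoothness and (3) imply

$$j_i(K_{i,k+1})\le(1-\eta_i/c)\,j_i(K_{i,k})+\eta_i\kappa\delta^2 .$$

Hence $j_i(K_{i,k+1})\le(a-1)e^{-t_{k+1}/c}+\kappa\delta^2$, and $K_{k+1}\in\mathcal K$ for small $\delta$. With $Z_k=(K_{k+1}-K_k)/\eta$, we also obtain

$$\|K_k\|+\|Z_k\|+\varepsilon\le\zeta_k:=ce^{-t_k/c}+\kappa\delta .$$

*Step 2: one step of the collective cost.* The direction $V_k=(L_{k+1}-L_k)/\eta$ satisfies $\partial_LF[V_k]\le-g_k^2+Mg_k\varepsilon$ and $\|V_k\|_*\le M(g_k+\varepsilon)$. By Lemma 4(a), the Taylor remainder is at most $\kappa\eta^2(g_k^2+\zeta_k^2)$. For small $\eta$, therefore,

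$$F_{k+1}\le F_k+\eta\Big(|\partial_KF[Z_k]|-\tfrac34g_k^2+c\zeta_k^2\Big). \tag{7}$$

*Step 3: the transient, $t_k\le\bar t$.* Take $\delta$ so small that $\kappa\delta\le e^{-\bar t/c}$ and $\varepsilon\bar t\le1$. Then $\zeta_k\le ce^{-t_k/c}$. Define

$$Y_k=F_k+c_0+\frac\eta2\sum_{l<k}g_l^2 .$$

Lemma 2(a) gives $\psi_k^2\le cY_k$. Also $\ell_k\le c+M\eta\sum_{l<k}g_l$, so the Cauchy–Schwarz inequality gives $\ell_k^2\le c(1+t_k)Y_k$.

Insert (5) in (7), and use $c\zeta_k\ell_kg_k\le\frac14g_k^2+c\zeta_k^2\ell_k^2$. This gives

$$Y_{k+1}\le Y_k\left[1+c\eta e^{-t_k/c}(1+t_k)^3\left(1+\frac{Y_k^5}{(1+h)^2}\right)\right],\qquad Y_0\le c. \tag{8}$$

The constant in (8) does not depend on $b$, $h$ or $\bar t$. We may therefore use it to define

$$b=c\,\exp\Big(2c\sup_{0<\eta\le1}\sum_{l\ge0}\eta e^{-\eta l/c}(1+\eta l)^3\Big)<\infty,\qquad h_0=\lceil b^{5/2}\rceil .$$

For $h\ge h_0$, the last parenthesis in (8) is at most $2$ as long as $Y_k\le b$. Multiplying the inequalities (8) shows inductively that $Y_{k+1}\le b$. Thus $F_{k+1}\le b$.

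*Step 4: after the transient, $t_k>\bar t$.* Now $\zeta_k\le\bar\zeta:=ce^{-\bar t/c}$. Inequality (7) and Lemma 4(a),(d) give

$$F_{k+1}\le(1-\eta/\kappa)F_k+\eta\kappa\bar\zeta .$$

Choose $\bar t$ so large that $\kappa^2\bar\zeta\le b$. Then $F_{k+1}\le b$, which completes the induction. The same recursion gives

$$F_k\le be^{-(t_k-\bar t-1)/\kappa}+\kappa^2\bar\zeta .$$

By Lemma 4(d), if $\bar t$ was chosen large enough, all iterates with $t_k\ge\kappa$ lie in $\mathcal B$.

*Step 5: the rate.* Lemma 4(a) gives, for every $k$,

$$J(\boldsymbol\theta_{k+1})\le J(\boldsymbol\theta_k)-\tfrac\eta2|\nabla J(\boldsymbol\theta_k)|^2+\tfrac{M\eta}2\varepsilon^2 .$$

While $t_k\le\kappa$, the cost increases by at most $\kappa\varepsilon^2$ in total. Afterwards, Lemma 5 gives $J-J^*\le\kappa|\nabla J|^2$. Iterating the last display proves the theorem. ∎

**Remark 1.** The result is global in the sense that $M$ is arbitrary. The required memory, population and step size depend on $M$. We have not optimized these thresholds, and those produced by the proof may be very large.

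## IV. Main Results for Problem 2

Without memory, the compensating direction of Lemma 3 is unavailable. Under a controllability condition, the gains on the current deep state still prevent stationarity near the boundary of stability.

**Theorem 2.** Let Assumptions 1 and 3 hold, with $Q(s),\bar{\mathbf Q}>0$. Suppose that, for some $m$, the matrix $[\bar{\mathbf B},\bar{\mathbf A}\bar{\mathbf B},\dots,\bar{\mathbf A}^{m-1}\bar{\mathbf B}]$ is square and invertible, and every pair $(A(s),B(s))$ is reachable in $m$ steps. Let $h=0$ and $n\ge c$. Then the only possible stationary point of $J$ among the stabilizing strategies satisfying Assumption 4(I) is $\boldsymbol\theta^*$.

No collective stability margin is assumed. The hypothesis covers invertible $B(s)$ and $\bar{\mathbf B}$, and hence the dynamics of both examples in [1]. It also covers controllable single-input teams with one sub-population and one feature.

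*Proof.* Assumption 2 holds because $\bar{\mathbf B}$ is injective. Consider a stationary point with total gain $\Theta$ and closed-loop matrix $\mathcal A$. Both are bounded. Let $\mathbf Q,\mathbf R$ be the matrices of the quadratic form $n\bar c_t$, and define

$$\Sigma=\mathcal A\Sigma\mathcal A^\top+W,\qquad P=\mathcal A^\top P\mathcal A+\mathbf Q+\Theta^\top\mathbf R\Theta,$$

$$\Gamma=\Sigma\mathcal A^\top P,\qquad \sigma=\|\Sigma\|+\|P\| .$$

Write $Y\approx Y'$ when $\|Y-Y'\|\le c\sigma$. Stationarity in $L$ reads $(\mathbf R\Theta+\mathbf B^\top P\mathcal A)\Sigma C^\top=0$. Together with the Lyapunov equations, this gives

$$C\Gamma\mathbf B\approx0,\qquad\mathcal A\Gamma\approx\Sigma P\approx\Gamma\mathcal A .$$

We show that $\sigma\le c$.

*Step 1: $C\Gamma\approx0$.* Feedback preserves the controllability hypothesis. Let $\Upsilon$ be the last block row of $[\bar{\mathbf B},\dots,\hat A^{m-1}\bar{\mathbf B}]^{-1}$. Then $\Upsilon\hat A^j\bar{\mathbf B}$ is $0$ for $j<m-1$ and $I$ for $j=m-1$. Hence $\Upsilon C\mathcal A^j=\Upsilon\hat A^jC$ for $j<m$, and the rows $\Upsilon\hat A^j$, $j<m$, form an invertible matrix. It follows that

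$$\Upsilon C\Gamma\mathcal A^j\mathbf B\approx\Upsilon\hat A^jC\Gamma\mathbf B\approx0,\qquad j<m .$$

By the gauge transformation, the whole system reaches any state in $m$ steps with inputs of proportional size. So $[\mathbf B,\dots,\mathcal A^{m-1}\mathbf B]$ has a bounded right inverse, and $\Upsilon C\Gamma\approx0$. Then $\Upsilon\hat A^jC\Gamma\approx\Upsilon C\Gamma\mathcal A^j\approx0$ for all $j<m$, which gives $C\Gamma\approx0$.

*Step 2: isolating the slow modes.* Choose $\rho_0<\rho_1<\rho_2<1$ such that $G_0$ is bounded on $|z|\ge\rho_0$, uniformly on $\mathcal K$. The matrix $\Delta$ in (4) is now constant, with bounded norm and rank. The functions $\det(I-G_0\Delta)$ are thus uniformly bounded and analytic on $|z|>\rho_0$, and equal $1$ at infinity.

By Montel's theorem, they lie in a compact family of nonzero analytic functions. Each therefore has modulus at least $1/c$ on some circle with radius in $[\rho_1,\rho_2]$. On that circle, $\|G\|\le c$. Integrating over it gives

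$$\Pi=\frac1{2\pi\mathrm i}\int(G_0-G)\,dz,$$

the spectral projector of $\mathcal A$ for the eigenvalues outside the circle. Its nuclear norm is bounded, and $\|\mathcal A^k(I-\Pi)\|\le c\rho_2^k$.

On the circle, $CG\Gamma\approx C\Gamma G\approx0$. By (6), $G_0-G=G_0C^\dagger NC-\Xi CG$. Therefore $\Pi\Gamma\approx0$, and so $|\operatorname{tr}(\Pi\Sigma P)|\le c\sigma$.

*Step 3: bounding $\sigma$.* Since $\|\mathcal A^k\|\le c\sqrt\sigma$, the Lyapunov series show that $\Sigma(I-\Pi)^\top$ and $(I-\Pi)^\top P$ have norm at most $c\sqrt\sigma$. Hence $\operatorname{tr}(\Pi\Sigma\Pi^\top P)\le c\sigma$. Put $a_k=\|\mathcal A^k\Pi\|_F^2$, so that $a_k\le c^{k+1}$. Expanding both series gives

$$\sum_k(k+1)a_k\le c\operatorname{tr}(\Pi\Sigma\Pi^\top P)\le c\sigma\le c\Big(1+\sum_ka_k\Big).$$

The terms on the right with $k+1\ge2c$ are absorbed by the left side. The remaining terms are bounded. Thus $\sigma\le c$.

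*Step 4: conclusion.* Assumption 4(II) now holds with a larger $M$, so the point lies in $\mathcal D_b$ for a bounded $b$. Stationarity in $K$, Lemma 4(b) and (3) give $\|K\|\le cn^{-1/2}$. Lemma 4(d) with $g=0$ gives $\|L\|_*^2\le cn^{-1/2}$. For large $n$, the point lies in $\mathcal B$, where $\boldsymbol\theta^*$ is the only stationary point. ∎

## V. A Counterexample

A large population alone does not suffice. Consider identical agents driven by their effort relative to the average:

$$x^i_{t+1}=Ax^i_t+B(u^i_t-\bar u_t)+w^i_t,\qquad \bar c_t=\frac1n\sum_iu_t^{i\top}Ru^i_t . \tag{9}$$

If $A$ is stable and $R>0$, Assumptions 1 and 3 hold and $J^*=0$. With shared parameters, the cost is a sum of two gradient dominated regulator costs in separate variables. Visibility fails because $\bar{\mathbf B}=0$ and $B_c=-B$.

**Theorem 3.** There are a stable $A\in\mathbb R^{4\times4}$, a matrix $B\in\mathbb R^{4\times2}$, matrices $R,\Sigma_w>0$ and constants $M,c$ such that the following hold in (9), for every $h\ge0$ and every sufficiently large $n$ divisible by $4$.

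- (i) $J$ has at least $\binom n{n/2}$ local minima with positive definite Hessian. They satisfy Assumption 4(I) and $J-J^*\ge n/c$.
- (ii) From some initial strategy satisfying Assumption 4, the gradient flow has $J-J^*\ge n/c$ at all times.

The constants in Theorem 1 are uniform as $\eta\to0$. So (ii) shows that Assumption 2 cannot be removed from that theorem.

*Proof. Step 1: reduction to four groups.* The actions do not affect $y$, and $y$ is independent of the residual noises $w^i_t-\bar w_t$. Write

$$u^i=K_i(x^i-\bar x)+\tilde L_i(z)y .$$

Stability depends only on $K$. The cost is its value at $\tilde L=0$ plus a positive definite quadratic form in $\tilde L$. It suffices to construct the minima with $\tilde L=0$.

Divide the agents into four groups of size $m=n/4$, with gains $K_1,\dots,K_4$. Separating the group means from the deviations within groups gives

$$J=(m-1)\varphi+J_4,\qquad\varphi=\sum_{l=1}^4j(K_l). \tag{10}$$

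Here $j$ is the cost of an isolated agent and $J_4$ is the cost of (9) with four agents. Let $\varrho$ be the spectral radius of the residual dynamics of that four-agent team.

Call a point a *regular minimum* of a function if $\varrho=1$ there, $\varrho$ is smooth with $\nabla\varrho\ne0$, the function's gradient is a negative multiple of $\nabla\varrho$, and its restriction to $\{\varrho=1\}$ has positive definite Hessian. Such a point is a strict local minimum on $\{\varrho\le1\}$. By the implicit function theorem, it persists and is locally unique under $C^2$-small perturbations. We construct a regular minimum of $\varphi$.

*Step 2: the system.* For $\nu_0<1$ close to $1$, put

$$\chi(z)=\big(z^2+\tfrac25z+\tfrac9{10}\big)^2,\qquad \nu(z)=(z^2+\nu_0)\big(z-\tfrac45\big),$$

$$\beta(z)=z^4+z^2-\tfrac12\big(\chi(z)+z\nu(z)\big).$$

The polynomials $\chi$ and $\nu$ are stable and coprime, and $\deg\beta\le2$. Take a minimal realization $\gamma^\top(z-A)^{-1}b_1=\nu/\chi$. Then $\gamma^\top b_1=1$.

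The matrix $A'=A-\frac12b_1\gamma^\top A$ has characteristic polynomial $\frac12(\chi+z\nu)$, which is coprime to $\nu$. Thus $(\gamma^\top,A')$ is observable, and there is a vector $b_2$ with

$$\gamma^\top\operatorname{adj}(z-A')\,b_2=-2\beta(z),\qquad \gamma^\top b_2=0 .$$

Set $B=[b_1,b_2]$, and consider the plane of gains

$$K(p,q)=\begin{bmatrix}p\gamma^\top-\gamma^\top A\\ q\gamma^\top\end{bmatrix}.$$

The matrix $A_+=A+BK(p,q)$ satisfies $\gamma^\top A_+=p\gamma^\top$. Its restriction to $\ker\gamma^\top$ does not depend on $(p,q)$, and its characteristic polynomial is $(z-p)\nu(z)$.

*Step 3: a four-parameter problem.* Let $K_3=K_4=0$ and $K_{1,2}=K(p\pm\tilde p,q\pm\tilde q)$. We claim that

$$\sum_\pm\frac{(q\pm\tilde q)^2}{1-(p\pm\tilde p)^2} \tag{11}$$

has a regular minimum near $(p,q,\tilde p,\tilde q)=(0,1,0,0)$.

Put $Z=(\tilde pb_1+\tilde qb_2)\gamma^\top$. The half-sum $e$ and half-difference $d$ of the first two residuals obey, apart from noise,

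$$e_{t+1}=\tfrac12(A+A_+)e_t+\tfrac12Zd_t,\qquad d_{t+1}=Ze_t+A_+d_t .$$

The difference of the other two residuals has the stable matrix $A$. Since $Z(z-A_+)^{-1}Z=\frac{\tilde p}{z-p}Z$, eliminating $d$ gives the eigenvalue equation

$$z^4+z^2-\frac12\Big(p+\frac{\tilde p^2}{z-p}\Big)\nu(z)+\Big(q-1+\frac{\tilde p\tilde q}{z-p}\Big)\beta(z)=0. \tag{12}$$

At $(0,1,0,0)$, the eigenvalues of the residual dynamics are $\pm\mathrm i$, $0$, and the roots of $\nu$ and $\chi$. Hence $\varrho$ is locally the modulus of the simple root of (12) near $\mathrm i$.

First set $\nu_0=1$ in the scalar equation (12). Then $\nu(\mathrm i)=0$ and $\beta(\mathrm i)=(15+8\mathrm i)/200$. The root satisfies

$$\log|z|=-\frac{15(q-1)+8\tilde p\tilde q}{400}+o\big(|q-1|+|\tilde p\tilde q|\big).$$

To second order, the constraint $|z|\le1$ is $q\ge1-\frac8{15}\tilde p\tilde q$. The function (11) increases with $q$. On the boundary it equals, to second order,

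$$2\Big(1+p^2+\tilde p^2+\tilde q^2-\tfrac{16}{15}\tilde p\tilde q\Big).$$

The quadratic part is positive definite, so the minimum is regular. It persists for $\nu_0<1$ close to $1$, where all other eigenvalues are strictly stable. Fix such a $\nu_0$. Local uniqueness and symmetry give $\tilde p=\tilde q=0$ at the minimum.

*Step 4: the cost and the noise.* We use a penalty argument of the classical type [15]. Suppose $\varphi_1\ge0$ vanishes on an affine subspace and has positive definite Hessian transverse to it. Suppose the restriction of $\varphi_2$ to this subspace has a regular minimum. Then, for any smooth $\varphi_3$ and small $\epsilon>0$, the function $\varphi_1/\epsilon+\varphi_2+\epsilon\varphi_3$ has a regular minimum nearby.

Indeed, take $\varrho$ as one coordinate and rescale the transverse coordinates by $\sqrt\epsilon$. The function then converges in $C^2$ to the restriction of $\varphi_2$ plus a positive definite transverse quadratic form. By local uniqueness, the minimum inherits any symmetry of the data that fixes the limit point.

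Let $W_1=b_1b_1^\top$, and let $W_2$ be the orthogonal projector onto $\ker\gamma^\top$. Let $v_{kl}(K)$ be the stationary variance of input $k$ of an isolated agent with noise covariance $W_l$. These functions have three properties.

- On the plane $K(p,q)$, we have $v_{22}=0$ and $v_{21}=q^2/(1-p^2)$, and $v_{12}$ is constant.
- For $q\ne0$, the Hessian of $v_{22}$ is positive definite transverse to that plane. To see this, write $K^{(k)}$ for row $k$ of $K$. Then $v_{22}\ge\|K^{(2)}W_2\|^2+\|K^{(2)}(A+BK)W_2\|^2$. A null direction $Z$ therefore satisfies $Z^{(2)}W_2=0$, and then $qZ^{(1)}W_2=0$. So it is tangent to the plane.
- Near $K=0$, we have $v_{k2}=K^{(k)}\Sigma_KK^{(k)\top}$ with $\Sigma_K>0$, because $\ker\gamma^\top$ is not invariant under $A$.

Consider the affine space in which $K_1,K_2$ lie on the plane and $K_3,K_4$ have zero second row. There $\sum_lv_{21}(K_l)$ is (11). The penalty argument shows that $\sum_l(\omega v_{12}+v_{21})(K_l)$ has a regular minimum on this space for large $\omega$. Fix such an $\omega$, and set

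$$R=\operatorname{diag}(\epsilon\omega,1),\qquad\Sigma_w=\epsilon W_1+W_2 .$$

Then $j/\epsilon=v_{22}/\epsilon+(\omega v_{12}+v_{21})+\epsilon\omega v_{11}$. A second application gives, for a fixed small $\epsilon$, a regular minimum of $\varphi$ over all four gains. It has $K_1=K_2\ne K_3=K_4$ and a value $\varphi^*>0$.

*Step 5: finite populations.* Near this point, the critical eigenvalues form a simple conjugate pair. The noise excites them. The cost observes them, since otherwise they would be eigenvalues of $A$. The spectral expansion of the covariance therefore gives $J_4=1/\varsigma$, where $\varsigma$ is $1-\varrho$ times a smooth positive function.

Use $\varsigma$ as a coordinate and minimize $\varphi$ over the other coordinates. The resulting function $\tilde\varphi$ has $\tilde\varphi'(0)>0$. For large $m$, the function $(m-1)\tilde\varphi(\varsigma)+1/\varsigma$ has a unique minimum for small $\varsigma>0$. This minimum is nondegenerate, with $\varsigma$ of order $m^{-1/2}$. Thus (10) has a nondegenerate local minimum, again with $K_1=K_2$ and $K_3=K_4$.

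Now let all $n$ gains vary. The cost and this point are invariant under permutations within each half of the population. The gradient has equal blocks within each half, so it vanishes. The Hessian is the sum of a form in the two half-averages of the perturbation and, for each half, a term $\sum_i\mathcal Q(Z_i-\bar Z)$ with a single quadratic form $\mathcal Q$. Each of these three forms is attained by perturbations that are constant on the four groups. Hence all three are positive definite. Permuting the agents proves (i).

For (ii), choose a small sphere around the regular minimum, on whose intersection with $\{\varrho\le1\}$ we have $\varphi\ge\varphi^*+2\epsilon'$ for some $\epsilon'>0$. Start inside it, with $\tilde L=0$, at a fixed point where $\varrho<1$ and $\varphi\le\varphi^*+\epsilon'$. Assumption 4 holds uniformly in $n$. The flow preserves the four groups and decreases $J$. For large $m$, (10) shows that it cannot reach the sphere. So $J\ge(m-1)\varphi^*$ forever. ∎

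**Remark 2.** Replace $\bar u_t$ in (9) by $(1-\epsilon)\bar u_t$. Visibility then holds, but for fixed $n$ and $h$ the nondegenerate minima survive when $\epsilon$ is small. Thus no population size excludes such minima in all visible models at once.

## VI. Implementation

The tolerance to errors in Theorem 1 covers the two other settings of [1]. In this section, $h$, $n$ and $\eta$ are as in that theorem.

**Independent exploration.** In a rollout of length $T$, agent $i$ plays $\boldsymbol\theta^i+r\sigma^i$. The coordinates of $\sigma^i$ in an orthonormal basis are private independent random signs. Every agent observes the scalar $\hat J=\frac nT\sum_{t\le T}\bar c_t$. Agent $i$ estimates its gradient by averaging $\hat J\sigma^i/r$ over $T^2$ independent rollouts. This is a simultaneous perturbation estimator [16]; see [9] for a related distributed scheme.

**Corollary 1.** Let $0<\varepsilon\le1/\kappa$ and $0<p<1$. Take

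$$k=\lceil\kappa\eta^{-1}\log(n/\varepsilon)\rceil,\qquad T\ge\frac{\kappa kn^3}{p\,\varepsilon^2},\qquad r=T^{-1/2}.$$

With probability at least $1-p$, every strategy played is stabilizing and $J(\boldsymbol\theta_k)-J^*\le\kappa\varepsilon^2$.

*Proof.* There are at most $\kappa n$ parameters, so at a point of $\mathcal D_b$ the perturbations stay in the neighbourhood of Lemma 4(a). There, a Neumann series extends the bound on $G$ to $|z|\ge1-1/\kappa$. Transients thus decay at a uniform rate. Conditionally on the signs, $|\mathbb E\hat J-J|\le\kappa n/T$, and Gaussianity gives $\mathbb E\hat J^2\le\kappa n^2$.

Adding the Taylor, truncation and sampling errors bounds the root mean square gradient error by

$$\kappa n^{3/2}\Big(r+\frac1{rT}\Big)\le\kappa n^{3/2}T^{-1/2}.$$

Markov's inequality and a union bound, applied up to the first failure, show that all $k$ errors are at most $\varepsilon$ with probability at least $1-p$. Theorem 1 and $J(\boldsymbol\theta_0)-J^*\le cn$ finish the proof. ∎

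**Risk-sensitive learners.** Let $J_\lambda=n\limsup_T\frac1{\lambda T}\log\mathbb E\exp(\lambda\sum_{t\le T}\bar c_t)$, which is $n$ times the objective of [1].

**Corollary 2.** Suppose also that $Q(s),\bar{\mathbf Q}>0$, and fix $\lambda>0$. For sufficiently large $n$, the iteration (1) with exact gradients of $J_\lambda$ converges to the optimal risk-sensitive strategy, at a linear rate independent of $n$.

*Proof.* On the neighbourhood in Lemma 4(a), $n\bar c_t$ is the squared output of a stable filter $\Omega$ driven by standard white noise, with $\|\Omega\|_\infty\le\kappa$. For $n\ge\kappa\lambda$, the entropy formula for Gaussian quadratic costs [17] gives

$$J_\lambda=-\frac n{2\lambda}\oint\log\det\Big(I-\frac{2\lambda}n\Omega^*\Omega\Big)=J+\sum_{l\ge2}\frac1l\Big(\frac{2\lambda}n\Big)^{l-1}\oint\operatorname{tr}(\Omega^*\Omega)^l .$$

In a unit direction, the first derivative of $\Omega$ has Frobenius norm at most $\kappa$, and the second has nuclear norm at most $\kappa$. Therefore

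$$|\nabla J_\lambda-\nabla J|\le\kappa\lambda/\sqrt n,\qquad\|\nabla^2J_\lambda-\nabla^2J\|\le\kappa\lambda/n .$$

The proof of Theorem 1, with $\varepsilon=\kappa\lambda/\sqrt n$, shows that the iterates lie in $\mathcal B$ once $t_k\ge\kappa$. On $\mathcal B$, the function $J_\lambda$ is uniformly smooth and strongly convex.

By [1, Theorem 1], the optimal strategy is given by the risk-sensitive deep Riccati equation. That equation is an $O(\lambda/n)$ perturbation of the risk-neutral one. By the implicit function theorem, the optimal strategy lies in the interior of $\mathcal B$ for large $n$. Strong convexity gives the linear rate. ∎

## VII. Conclusions

A large deep structured team can learn its exact optimum without sharing parameters, provided that its coupling is visible and its agents remember a finite window of deep states. Stability is preserved throughout, and the rate does not deteriorate with the population size. Without visibility, independent learners can be trapped at a positive excess cost per agent, whatever their memory.

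Two questions remain. For memoryless strategies, Theorem 2 excludes spurious stationary points with bounded, locally stabilizing gains, but does not show that the iterates stay in that set. In the model-free case, our sample bound is polynomial in $n$ rather than independent of it.
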